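# Entropic Sketches: Accurate Earth Mover's Distances from Subpolynomially Many Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning with optimal transportation distances usually means comparing every pair in a collection of histograms. Even a linear-time solver pays at least the dimension $d$ for each pair. We show that this cost can be avoided on pixel grids and, more generally, for every doubling ground metric of polynomial spread. For each fixed $\varepsilon>0$, there is a random linear map into $d^{o(1)}$ dimensions such that the Earth Mover's distance between two histograms can be recovered from their images, within a factor $1\pm\varepsilon$, in time $d^{o(1)}$. Earlier sketches of size $d^{\delta}$ lose a factor $O(1/\delta)$, even in the plane. The decoder solves an entropically regularized transportation problem at inverse temperature $O(\varepsilon^{-1}\log\log d)$, and evaluates only a small part of the solution. All distances between $N$ histograms can thus be approximated in time $(Nd+N^2)\,d^{o(1)}\log N$.

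## 1. Introduction

Cuturi (2013) made optimal transportation a practical tool for machine learning by adding an entropic penalty and solving the resulting problem with matrix scaling. His algorithm is designed for a fixed ground metric and many histograms, and his main experiment builds a kernel matrix on thousands of images. Each entry of that matrix requires its own optimization over all $d$ pixels. In low dimension, a $(1+\varepsilon)$-approximation of the Earth Mover's distance (EMD) can be found in almost linear time (Sharathkumar and Agarwal, 2012; Andoni et al., 2014). No method that reads both histograms for each pair can do much better.

Euclidean and Total Variation distances do not have this limitation. Each histogram can be replaced once by a short random linear image, or *sketch*, from which distances are recovered to any fixed accuracy (Indyk, 2006). How well the planar EMD can be sketched is a long-standing question (McGregor, 2006, Question 7).

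Embeddings into $\ell_1$ give short sketches with approximation $O(\log d)$ (Charikar, 2002; Indyk and Thaper, 2003). Such embeddings cannot have bounded distortion (Naor and Schechtman, 2007; Gartland and Ostrovskii, 2026), and sketches cannot have both bounded size and bounded approximation (Andoni et al., 2015). Andoni et al. (2009) obtained approximation $O(1/\delta)$ with size $d^{\delta}$. Accurate short sketches exist for trees and for graphs with few cycles (McGregor and Stubbs, 2013). To our knowledge, no sketch of size $d^{o(1)}$ was known to give even a constant approximation in the plane.

We prove that size $d^{o(1)}$ suffices for approximation $1+\varepsilon$. The idea is to divide the length scales into $k\approx\sqrt{\log d}$ levels and to build a dual potential from small local pieces, one for each cell of each level. Updating one piece requires $2^{\tilde O(k)}$ samples from its cell, and each sample calls for the finer pieces around it. If this branching occurred at all $k$ levels, the recursion would read the entire histogram. With an entropic regularization, however, only $\tilde O(k^{3/2})$ updates of randomly chosen levels are needed. The recursion branches only along monotone subsequences of these levels, which have length $\tilde O(k^{3/4})$. It therefore visits $2^{\tilde O(k^{7/4})}=d^{o(1)}$ cells, and a linear sketch can supply all the samples it requests.

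Several ingredients come from earlier work:

- The outer iteration is an exponential multiplier method (Tseng and Bertsekas, 1993). Its weighted quadratic term is adapted from Sherman (2017), whose regularizer Jambulapati et al. (2019) applied to transportation.
- Coordinate steps inside a proximal loop were used for $\ell_\infty$ regression by Sidford and Tian (2018).
- Random orders were used to limit recursive dependencies by Nguyen and Onak (2008).
- Our sampler builds on precision sampling (Andoni et al., 2011), its version with exponential variables (Jayaram and Woodruff, 2018), and its nested use by Chen et al. (2022).

Section 2 fixes notation. Section 3 states the theorem and reduces it to a problem with local variables. Section 4 solves that problem from a sketch. Section 5 gives consequences and shows that some assumption on the ground metric is necessary. Remaining proofs are in the appendix.

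## 2. Reminders on Optimal Transportation

### 2.1. Transportation and Lipschitz Potentials

Let $X=\{1,\dots,d\}$, and let $M=[m_{xy}]$ be a metric on $X$. For histograms $r,c$ in the probability simplex $\Sigma_d$, let $U(r,c)$ be the set of nonnegative matrices with marginals $r$ and $c$. Kantorovich–Rubinstein duality states that
$$d_M(r,c):=\min_{P\in U(r,c)}\langle P,M\rangle=\max_{f\ 1\text{-Lipschitz}}\langle f,r-c\rangle .$$
For $y\ne z$ we write $\nabla f(y,z)=(f(y)-f(z))/m_{yz}$. We use McShane's theorem: a real Lipschitz function on a subset of $X$ extends to $X$ with the same constant.

### 2.2. Doubling Ground Metrics

We normalize $M$ so that its nonzero entries lie in $[1,\Delta]$, with $\Delta\ge16$, and call $\Delta$ the *spread*. We assume that every ball can be covered by $\kappa$ balls of half its radius. All implicit constants may depend on $\kappa$. A $\tau$-separated set of diameter at most $A\tau$ has $(2A)^{O(1)}$ points, so $d\le\Delta^{O(1)}$. A regular grid in a fixed normed space of finite dimension has $\kappa=O(1)$ and $\Delta=O(d)$.

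For $\tau>0$, fix a maximal $\tau$-separated set $\mathcal N_\tau$. Let $\psi_\tau(x,\cdot)$ be the probability vector on $\mathcal N_\tau$ proportional to $(2\tau-m_{xy})_+$. These weights are $1$-Lipschitz in $x$, only $O(1)$ of them are nonzero, and their sum is at least $\tau$. Hence
$$\|\psi_\tau(x,\cdot)-\psi_\tau(x',\cdot)\|_1=O(m_{xx'}/\tau).\tag{1}$$
Put $\Psi_\tau f(x)=\sum_y\psi_\tau(x,y)f(y)$. If $f$ is $1$-Lipschitz, then
$$\|\Psi_\tau f-f\|_\infty\le2\tau,\qquad \Psi_\tau f\text{ is }O(1)\text{-Lipschitz}.\tag{2}$$
The second claim follows from the first when $m_{xx'}\ge\tau$. Otherwise it follows from (1), after subtracting the constant $f(x)$ from $f$. Note that $\Psi_{1/2}f=f$, and that $\Psi_\tau f$ is constant for $\tau>\Delta$.

## 3. Entropic Sketches

**Theorem 1.** *Let $M$ have doubling constant $\kappa$ and spread $\Delta$, and let $0<\varepsilon<1/2$. There are a random matrix $S\in\mathbb R^{D\times d}$, with*
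$$D=\exp\Big(O\big(\varepsilon^{-3/2}(\log\Delta)^{7/8}(\log\log\Delta)^2\big)\Big),$$
*and a decoder with the following property. For every $r,c\in\Sigma_d$, with probability at least $3/4$, the decoder maps $Sr-Sc$ to a number between $(1-\varepsilon)d_M(r,c)$ and $(1+\varepsilon)d_M(r,c)$.*

*Decoding takes $D^{O(1)}$ operations. The matrix and the decoder's tables do not depend on the histograms, and are prepared once in $(\Delta D)^{O(1)}$ operations.*

We count arithmetic operations on reals, evaluations of elementary functions and table lookups.

Let $k$ be the least integer with $2^{k^2-1}>\Delta$, and set
$$\Lambda=2^k,\qquad \tau_j=\Lambda^{k-j}/2\quad(0\le j\le k).$$
Thus $\tau_0>\Delta$ and $\tau_k=1/2$. We may assume that $k$ exceeds any given constant and that $\varepsilon\ge k^{-1/6}$. Otherwise the stated bound allows $D\ge d$, so we can store the histograms and solve the linear program. It is enough to obtain relative error $O(\varepsilon)$.

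From now on $\mu=r-c\neq0$. The decoder returns $0$ on the zero sketch.

### 3.1. A Reference Distribution

The first step writes $\mu$ as the divergence of a flow that depends linearly on $\mu$. This is a smooth form of the usual multiscale embedding.

**Property 1.** *There are a symmetric set of pairs $(y,z)$, called arcs, with $O(k^2)$ arcs leaving each point, and a linear map $\mu\mapsto a=(a_{yz})$, such that $a_{zy}=-a_{yz}$ and*
$$\langle f,\mu\rangle=\sum_{(y,z)}a_{yz}\nabla f(y,z)\quad\text{for all }f,\qquad d_M(r,c)\le\|a\|_1\le O(k^2)\,d_M(r,c).$$

*Proof.* For $y\ne z$, let
$$a'_{yz}=m_{yz}\sum_x\mu(x)\sum_\tau\psi_\tau(x,y)\psi_{2\tau}(x,z),$$
where $\tau$ takes the $k^2$ values $\frac12,1,2,\dots,\tau_0/2$. Set $a_{yz}=(a'_{yz}-a'_{zy})/2$. The sum $\sum a_{yz}\nabla f(y,z)$ telescopes to $\langle\Psi_{1/2}f-\Psi_{\tau_0}f,\mu\rangle=\langle f,\mu\rangle$. Duality then gives the lower bound on $\|a\|_1$.

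Scale $\tau$ only uses pairs of net points with $m_{yz}\le6\tau$, and each point belongs to $O(1)$ such pairs. For $\mu=\delta_x-\delta_{x'}$, this scale contributes $O(m_{xx'})$ to $\|a\|_1$, by (1). Summing over scales and over an optimal plan gives the upper bound. ∎

Define
$$p(y,z)=\frac{|a_{yz}|}{\|a\|_1},\qquad w(y)=\sum_zp(y,z),\qquad \omega=\frac{d_M(r,c)}{\|a\|_1}=\Omega(k^{-2}).$$
Both marginals of $p$ equal $w$. The norm $\|a\|_1$ has a short sketch, so the task is to estimate $\omega$.

### 3.2. Local Potentials

**Property 2.** *There are random nested partitions of $X$ into cells of levels $0,1,\dots,k$, independent of $\mu$, with these properties:*

1. *The only cell of level $0$ is $X$. Cells of level $j\ge1$ have diameter at most $4\Lambda^2\tau_{j-1}$.*
2. *Each cell has $\Lambda^{O(1)}$ children. Each cell of level $k$ has $\Lambda^{O(1)}$ points.*
3. *Call $y$ **interior** if, for every $j\ge1$, its cell $C_j(y)$ contains the ball of radius $2\Lambda\tau_{j-1}$ around $y$. Each point is interior with probability $1-O(k/\Lambda)$.*

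*Proof.* At level $j$, let $\rho=\Lambda^2\tau_{j-1}$ and draw a radius uniformly from $[\rho,2\rho]$. Assign each point to the first element of $\mathcal N_\rho$ within that radius. Only $O(1)$ net points can cut a given ball of radius $2\rho/\Lambda$, and each does so with probability $O(1/\Lambda)$. Intersect this partition with those of the preceding levels. The counting claims follow from doubling. ∎

By Markov's inequality, with probability $1-O(1/k)$,
$$w(\{y:y\text{ is not interior}\})\le k^{-5}.\tag{3}$$

For a cell $C$ of level $j\ge1$, consider the $\Lambda^{O(1)}$ points of $\mathcal N_{\tau_j}\cup\mathcal N_{\tau_{j-1}}$ within distance $2\tau_{j-1}$ of $C$. Let $K_C$ be the polytope of $1$-Lipschitz functions on these points that vanish at one fixed point. To $u_C\in K_C$ we associate the function
$$h_C=\chi_C\cdot(\Psi_{\tau_j}u_C-\Psi_{\tau_{j-1}}u_C),\qquad \chi_C(x)=\min\{1,\operatorname{dist}(x,X\setminus C)/\tau_{j-1}\}.$$
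It is linear in $u_C$ and vanishes outside $C$. By McShane's theorem and (2), it satisfies $|h_C|\le4\tau_{j-1}$ and is $B$-Lipschitz, for a constant $B\ge1$.

Let $K$ be the product of the polytopes $K_C$ over all cells of levels $1,\dots,k$. For $u\in K$, define functions on pairs $y\ne z$ by
$$g_j(u)(y,z)=\nabla h_{C_j(y)}(y,z),\qquad g(u)=\sum_{j=1}^kg_j(u).$$
Then $|g_j(u)|\le B$, and the values at $(y,z)$ depend only on the cells containing $y$. Our objective is the linear function
$$b(u)=\sum_ep(e)\beta(e,u),\qquad \beta((y,z),u)=\mathbf 1_{\{y\text{ interior}\}}\operatorname{sgn}(a_{yz})\,g(u)(y,z).$$

We test the Lipschitz condition on a short list of pairs. For each $y$, choose $Z(y)\subset X\setminus\{y\}$ such that every $x\ne y$ is within $m_{xy}/k^2$ of $Z(y)$. Taking a net in each dyadic annulus around $y$ gives $Z:=\max_y|Z(y)|=k^{O(1)}$. A *test* is a pair $(y,z)$ with $y$ interior and $z\in Z(y)$.

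**Lemma 1 (Local Tests).** *Assume (3).*

1. *Some $u^\star\in K$ satisfies $g(u^\star)\le1$ on all tests and $b(u^\star)\ge(1-2\varepsilon)\omega$.*
2. *Let $u\in K$. If the points $y$ that have a test with $g(u)(y,z)>1+\varepsilon$ have total $w$-mass at most $k^{-5}$, then $b(u)\le(1+3\varepsilon)\omega$.*

See the appendix for the proof.

## 4. Computing the Distance from a Sketch

### 4.1. An Entropic Iteration

Set
$$\eta=k^{-1/2},\qquad \lambda=\frac{C_0\log k}{\varepsilon},\qquad T=\lceil\lambda/\eta\rceil,\qquad \gamma=\frac1{200},$$
where $C_0$ is a sufficiently large constant. For large $k$ we have $\lambda\le k^{1/4}$ and $T\le k$. Define functions on tests by
$$s(u,v)=\frac{\gamma}{kB^2}\sum_{j=1}^kg_j(u)g_j(v),\qquad s(u)=s(u,u).$$
For $u,v\in K$ we have $|s(u,v)|\le\gamma$. Operations on arrays indexed by tests are entrywise, and $|P|$ denotes the sum of a nonnegative array.

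Start from $u^0=0$ and $P_0(y,z)=w(y)/(k^5Z)$. Given $u^1,\dots,u^{t-1}$, define
$$P_t(u)=P_0\exp\Big(\eta\sum_{i=1}^{t-1}\big(g(u^i)-1\big)+\eta\big(g(u)-1\big)+s(u)-2s(u^{t-1})\Big),$$
$$\boxed{\ \Phi_t(u)=|P_t(u)|-\eta\,b(u)-2\langle P_{t-1},s(u^{t-1},u)\rangle.\ }$$
We choose $u^t$ as an approximate minimizer of the convex function $\Phi_t$ on $K$, and put $P_t=P_t(u^t)$.

Let $\bar u$ be the average of $u^1,\dots,u^T$. The final weights $P_T$ are within a constant factor of $P_0e^{\eta T(g(\bar u)-1)}$. They have the Gibbs form of an entropic transportation plan, with a temperature proportional to the length of each pair.

The term $s(u)$ allows $\Phi_t$ to be minimized quickly, one level at a time.

**Lemma 2 (One Level at a Time).** *There is a constant $\theta>0$ with the following property. Starting from any $u\in K$, choose a level uniformly at random and minimize $\Phi_t$ over its variables. In expectation, this multiplies $\Phi_t(u)-\min_K\Phi_t$ by at most $1-\theta/k$.*

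The two terms involving $s$ and $u^{t-1}$ compensate for the bias that $s(u)$ introduces.

**Lemma 3 (Telescoping).** *Let $u^\star\in K$ satisfy $g(u^\star)\le1$ on all tests. Suppose that $\Phi_t'(u^t)(u^\star-u^t)\ge-\xi_t$ for each $t$. Then, for every $t\le T$,*
$$\frac12|P_t|+\eta\sum_{i=1}^t\big(b(u^\star)-b(u^i)\big)\le|P_0|+\sum_{i=1}^t\xi_i .$$

The objective is an expectation, $\Phi_t(u)=\sum_ep(e)\varphi_t(e,u)$. For an arc $e$ leaving an interior point $y$, the integrand is
$$\varphi_t(e,u)=\sum_{z\in Z(y)}\frac{\big[P_t(u)-2P_{t-1}\,s(u^{t-1},u)\big](y,z)}{w(y)}-\eta\beta(e,u),$$
and it is zero on other arcs. The factor $w(y)$ cancels. To evaluate $\varphi_t(e,u)$, we therefore need only the sign of $a_e$ and the current and earlier variables of the cells containing $y$. In particular, minimization over one level separates across its cells.

A *sample from $C$* is an arc $(y,z)$ drawn from $p$ conditionally on $y\in C$, together with the sign of $a_{yz}$.

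> **Algorithm 1.** Estimation of $\omega$ from samples
>
> For $t=1,\dots,T$:
>
> 1. Set $u=0$.
> 2. Repeat the following step $I$ times. Draw a level $j\in\{1,\dots,k\}$ uniformly. For every cell $C$ of level $j$ with $w(C)>0$, draw $\nu$ fresh samples from $C$. Replace $u_C$ by a point of $K_C$ that minimizes the sample average of $\varphi_t$ to within $k^{-22}$, with the other levels held fixed.
> 3. Set $u^t=u$.
>
> Return the average of $\beta(e,\bar u)$ over $\nu$ fresh samples from $X$.

**Lemma 4 (Accuracy).** *Assume (3). For suitable $I=O(k\log k)$ and $\nu=\exp(O(\varepsilon^{-1}k\log k))$, Algorithm 1 returns $(1\pm4\varepsilon)\omega$ with probability $1-O(1/k)$.*

Lemmas 2–4 are proved in the appendix.

### 4.2. Evaluating Only What Is Needed

Algorithm 1 updates every cell, but its output depends on few of these updates. Number its steps $1,\dots,J$, where
$$J=TI=O(\varepsilon^{-1}k^{3/2}\log^2k),$$
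and draw their levels $j_1,\dots,j_J$ in advance.

A *task* $(n,C)$ is the update of cell $C$ at step $n$. We treat the final average as the task $(J+1,X)$, with $j_{J+1}=0$. Task $(n,C)$ *requires* the tasks $(n',C_{j_{n'}}(y))$, where $n'<n$ and $y$ is the starting point of one of its samples. Its own samples and the outputs of these tasks determine its output. A task is *needed* if it can be reached from the final task through requirements.

**Lemma 5 (Monotone Chains).** *Every needed task is the last element of a chain*
$$(J+1,X)=(n_0,C^0),\ (n_1,C^1),\ \dots,\ (n_\ell,C^\ell)$$
*in which $n_0>\dots>n_\ell$, the levels satisfy $j_{n_0}<\dots<j_{n_\ell}$, and each $C^{i+1}$ contains the starting point of a sample of $(n_i,C^i)$.*

*Proof.* Suppose that the last task of such a chain requires $(n',C')$, through a sample starting at $y$. If $j_{n'}>j_{n_\ell}$, append the new task.

Otherwise, let $i<\ell$ be the largest index with $j_{n_i}<j_{n'}$. The cells of the chain are nested, so $C^{i+1}$ and $C'$ both contain $y$. Since $j_{n_{i+1}}\ge j_{n'}$, we have $C^{i+1}\subset C'$. Thus $C'$ contains the starting point of a sample of $(n_i,C^i)$. Keep the chain up to index $i$ and append $(n',C')$. ∎

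Any $\ell$ given steps have strictly decreasing levels with probability at most $1/\ell!$. The probability that some $\ell$ steps do so is therefore at most
$$\binom J\ell\frac1{\ell!}\le\Big(\frac{e^2J}{\ell^2}\Big)^\ell .$$
Taking $\ell=\lceil4\sqrt J\rceil$ makes this $O(1/k)$, as we may assume $I\ge k$. We declare failure on that event.

A chain is specified by its *address*: its step numbers, and the indices of the samples it passes through. The list of possible addresses depends only on $j_1,\dots,j_J$. Reserving $\nu$ samples for each address requires in total at most
$$R=(2J\nu)^{\lceil4\sqrt J\rceil+1}=\exp\big(O(\varepsilon^{-3/2}k^{7/4}\log^2k)\big)\tag{4}$$
samples. Since $\varepsilon\ge k^{-1/6}$, we have $R\le e^{k^3}$ for large $k$.

### 4.3. Drawing the Samples from Linear Measurements

A *sampling pattern* is a finite rooted forest of requests. Each request has a level in $\{0,\dots,k\}$. Roots have level $0$, and levels increase from parent to child. A root asks for a sample from $X$. Any other request, of level $j$, asks for a fresh sample from $C_j(y)$, where $y$ is the starting point of the answer to its parent.

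**Lemma 6 (Nested Sampling).** *Fix a pattern with at most $R\le e^{k^3}$ requests. There is a random linear sketch of $a$, of dimension $R^{O(1)}k^{O(k)}$, from which answers to all requests can be generated in time $R^{O(1)}k^{O(k)}$. Their joint law is within total variation $O(1/k)$ of the prescribed law.*

The appendix gives the construction.

*Proof of Theorem 1.* Draw the partitions and the levels $j_1,\dots,j_J$. The samples reserved for all addresses form a sampling pattern that is independent of $\mu$. Let $S$ be the linear map of Property 1, followed by the sketch of Lemma 6 and by a sketch estimating $\|a\|_1$ within $1\pm\varepsilon$ with probability $0.9$ (Indyk, 2006).

The decoder explores the needed tasks, starting from the final one. When it first meets a task, it gives it an address as in the proof of Lemma 5 and reads the $\nu$ answers reserved for that address. It reuses these answers whenever it meets the task again.

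Distinct tasks receive distinct addresses, and an answer is read only after its parent. Under the prescribed law, the answers read for a new task $(n,C)$ are therefore independent samples from $C$, conditionally on everything read so far. Evaluating the needed tasks in increasing order of step number reproduces the output law of Algorithm 1.

The decoder multiplies this output by its estimate of $\|a\|_1$. By (3) and Lemmas 4 and 6, the result is $(1\pm O(\varepsilon))d_M(r,c)$ with probability at least $0.9-O(1/k)$.

The dimension bound follows from (4) and Lemma 6. There are at most $R$ needed tasks. Each update is an explicit convex minimization with $\Lambda^{O(1)}$ variables and linear constraints, which the ellipsoid method solves in $(\Lambda\nu)^{O(1)}$ operations. The nets, cells, functions $\psi_\tau$ and $\chi_C$, sets $Z(y)$ and random choices are tabulated in advance. ∎

*Remark.* The decoder uses the measurements only through medians of their values or absolute values. It tolerates additive errors $e^{-k^{O(1)}}\|a\|_1$. We have $\|\mu\|_1\le2\|a\|_1$, and with high probability all entries of $S$ are at most $e^{k^{O(1)}}$ in absolute value. These entries can therefore be rounded to $(\log\Delta)^{O(1)}$ bits.

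## 5. Consequences and Limits

### 5.1. Distance Matrices and Streams

Fix $\varepsilon$ and $\kappa$, and suppose that $\Delta\le d^{O(1)}$, so that $D=d^{o(1)}$. Given $N$ histograms, take the median of $O(\log N)$ independent copies of the estimator. After preprocessing the ground metric, this gives all pairwise distances within $1\pm\varepsilon$, with high probability, in time
$$(Nd+N^2)\,d^{o(1)}\log N .$$
Up to the factor $d^{o(1)}\log N$, this is the time needed to read the data and write the distance matrix.

Because $S$ is linear, a sketch can also be maintained under insertions and deletions of points. The planar EMD between two multisets of equal, polynomially bounded size can thus be approximated within $1\pm\varepsilon$ in one pass with $d^{o(1)}$ bits of working memory, given read-only access to the data-independent tables.

### 5.2. Can the Ground Metric Be Arbitrary?

It cannot, even when the spread is bounded.

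**Property 3.** *For infinitely many $d$, there is a metric of bounded spread on $d$ points for which every sketch with relative error $\varepsilon<1/3$ needs $\Omega(d^{1/4})$ bits.*

*Proof.* In the Boolean Hidden Matching problem, Alice has $x\in\{0,1\}^n$, with $n$ divisible by $4$. Bob has a perfect matching of $\{1,\dots,n\}$ and a bit $v_{ij}$ on each edge. They are promised that $x_i\oplus x_j=v_{ij}$ holds on all edges or on none. Deciding which case holds requires a message of $\Omega(\sqrt n)$ bits from Alice to Bob, even with shared randomness (Gavinsky et al., 2007; Verbin and Yu, 2011).

Take as bins the pairs $(i,\alpha)$ with $\alpha\in\{0,1\}$, and the sets $\{(i,\alpha),(j,\alpha')\}$ with $i\ne j$. Join each set to its two elements and use the shortest path metric. This graph is bipartite, has bounded diameter, and has $d=O(n^2)$ vertices.

Alice's histogram is uniform on the bins $(i,x_i)$. Bob's is uniform on the bins $\{(i,\alpha),(j,\alpha\oplus v_{ij})\}$, over his edges and both values of $\alpha$. If none of the equations hold, the supports can be matched along edges, and the distance is $1$. If all of them hold, half of Bob's mass is at distance at least $3$ from Alice's support, and the distance is at least $2$. ∎

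## 6. Conclusion

On doubling ground metrics of polynomial spread, the Earth Mover's distance can be recovered to any fixed accuracy from subpolynomially many linear measurements, in subpolynomial time. Entropic regularization makes this possible by reducing the number of sequential updates enough that most of the solution never has to be computed.

The result is asymptotic: our bound on $D$ gives no compression at realistic image sizes. It also leaves open whether polylogarithmic size is possible in the plane, even for a constant approximation.

## Appendix: Proofs

### Proof of Lemma 1

Suppose that $f$ is $O(k)$-Lipschitz and that
$$|g(u)(y,z)-\nabla f(y,z)|\le16k/\Lambda\quad\text{for all interior }y\text{ and all }z\ne y.\tag{5}$$
Then Property 1 and (3) give
$$b(u)=\langle f,\mu\rangle/\|a\|_1+O(k^{-4}).\tag{6}$$
The error term is $o(\varepsilon\omega)$.

*Part 1.* Let $f$ be $1-\varepsilon$ times an optimal $1$-Lipschitz potential. Let each $u^\star_C$ be the restriction of $f$, shifted by a constant. The functions $f_j=\Psi_{\tau_j}f-\Psi_{\tau_{j-1}}f$ sum to $f$, up to a constant.

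Let $y$ be interior. If $m_{yz}\le\Lambda\tau_{j-1}$, then $\chi_{C_j(y)}$ equals $1$ at both $y$ and $z$, so $g_j(u^\star)(y,z)=\nabla f_j(y,z)$. Otherwise both quantities have absolute value at most $8/\Lambda$. This proves (5). Hence $g(u^\star)\le1-\varepsilon+16k/\Lambda\le1$ on tests, and (6) gives the bound on $b(u^\star)$.

*Part 2.* Let $f_j$ be the sum of the functions $h_C$ of level $j$, and let $f=\sum_jf_j$. The cells of a level are disjoint, so $f_j$ is $2B$-Lipschitz and $|f_j|\le4\tau_{j-1}$. The same two cases as above prove (5).

Call $y$ *good* if it is interior and $g(u)\le1+\varepsilon$ on all its tests. For good $y$ and any $x\ne y$, approximating $x$ by a point of $Z(y)$ gives
$$f(y)-f(x)\le\Big[\big(1+\varepsilon+16k/\Lambda\big)(1+k^{-2})+2B/k\Big]m_{xy}\le(1+2\varepsilon)m_{xy}.$$
Thus $f$ agrees on good points with a $(1+2\varepsilon)$-Lipschitz function $\tilde f$ on $X$.

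Both marginals of $p$ equal $w$, so arcs with an endpoint that is not good have $p$-mass at most $4k^{-5}$. On these arcs $\nabla(f-\tilde f)=O(k)$, and on all others it is zero. Property 1 gives
$$\langle f,\mu\rangle\le(1+2\varepsilon)d_M(r,c)+O(k^{-4})\|a\|_1 .$$
Now apply (6). ∎

### Proof of Lemma 2

For an increment $v$, we have $P_t(u+v)=P_t(u)e^{x}$, where $x=\eta g(v)+2s(u,v)+s(v)$. Therefore
$$\Phi_t(u+v)-\Phi_t(u)-\Phi_t'(u)v=\langle P_t(u),\,e^x-1-x+s(v)\rangle.\tag{7}$$
Let $u+v$ minimize $\Phi_t$ on $K$. Since $e^x\ge1+x$,
$$\Phi_t'(u)v+\langle P_t(u),s(v)\rangle\le\min_K\Phi_t-\Phi_t(u).\tag{8}$$

Write $v=\sum_jv_j$ according to levels, so that $s(v)=\sum_js(v_j)$. Let $\theta=(1+4B^2/\gamma)^{-1}$. The point $u+\theta v_j$ belongs to $K$. For the increment $\theta v_j$, the bounds $|g_j(u)|\le B$ and $|g_j(v)|\le2B$ give
$$|x|\le2\theta\eta|g_j(v)|\le1,\qquad e^x-1-x\le x^2\le(4B^2/\gamma)\,\theta^2s(v_j).$$
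By (7),
$$\Phi_t(u+\theta v_j)\le\Phi_t(u)+\theta\big[\Phi_t'(u)v_j+\langle P_t(u),s(v_j)\rangle\big].$$
Exact minimization over level $j$ does at least as well. Average over $j$ and use (8). ∎

### Proof of Lemma 3

Write $s_t=s(u^t)$, $\delta_t=s_t-s_{t-1}$ and $q_t=s(u^t-u^{t-1})$. Also put
$$H_t=\big\|\sqrt{P_t}-\sqrt{P_{t-1}}\big\|_2^2,\qquad Q_t=\langle P_{t-1},q_t\rangle,$$
with $\delta_0=0$ and $H_0=Q_0=0$. We ignore tests with $P_0=0$. By definition,
$$\log(P_t/P_{t-1})=\eta(g(u^t)-1)+\delta_t-2\delta_{t-1}.$$
Using $g(u^\star)\le1$ and the scalar inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, we obtain
$$\eta\langle P_t,g(u^\star)-g(u^t)\rangle\le|P_{t-1}|-|P_t|-H_t+\langle P_t,\delta_t-2\delta_{t-1}\rangle.\tag{9}$$

The hypothesis on $\Phi_t'$ reads
$$\begin{aligned}\eta\big(b(u^\star)-b(u^t)\big)\le{}&\xi_t+\eta\langle P_t,g(u^\star)-g(u^t)\rangle\\&+2\langle P_t,s(u^t,u^\star-u^t)\rangle-2\langle P_{t-1},s(u^{t-1},u^\star-u^t)\rangle.\end{aligned}$$
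Substitute (9) and the identity $2s(u^{t-1},u^t)=2s_{t-1}+\delta_t-q_t$. With
$$V_t=\langle P_t,\,1-2s(u^t,u^\star)+2s_t-2\delta_t\rangle,$$
the result is
$$\eta\big(b(u^\star)-b(u^t)\big)\le\xi_t+V_{t-1}-V_t-H_t-Q_t-\langle P_t-P_{t-1},\delta_t+2\delta_{t-1}\rangle.\tag{10}$$

It remains to absorb the last term. Put $x=\delta_t+2\delta_{t-1}$, so that $|x|\le3\gamma$. With $h=\sqrt{P_t}-\sqrt{P_{t-1}}$, we have $P_t-P_{t-1}=h^2+2h\sqrt{P_{t-1}}$. Hence
$$|\langle P_t-P_{t-1},x\rangle|\le(\tfrac12+3\gamma)H_t+2\langle P_{t-1},x^2\rangle.$$
Cauchy–Schwarz gives $\delta_t^2=s(u^t-u^{t-1},u^t+u^{t-1})^2\le4\gamma q_t$. Since $P_t\le2P_{t-1}+2h^2$ and $|\delta_t|\le\gamma$,
$$\langle P_{t-1},\delta_t^2\rangle\le4\gamma Q_t,\qquad \langle P_t,\delta_t^2\rangle\le8\gamma Q_t+2\gamma^2H_t .$$
As $x^2\le2\delta_t^2+8\delta_{t-1}^2$, the last term of (10) has absolute value at most
$$(\tfrac12+3\gamma)H_t+32\gamma^2H_{t-1}+16\gamma Q_t+128\gamma Q_{t-1}.$$
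For $\gamma=1/200$, the sum of these bounds up to any time is at most the corresponding sum of $H_t+Q_t$. Sum (10), and use $V_0=|P_0|$ and $V_t\ge(1-4\gamma)|P_t|$. ∎

### Proof of Lemma 4

*Sampling error.* Let $G=\exp(O(k\lambda))$. Since $\eta T\le2\lambda$ and $|g|\le Bk$, each $\varphi_t(e,\cdot)$ is bounded by $G$. As a function of $u_C$, it is also $G$-Lipschitz for the norm with unit ball $K_C$.

Put $\zeta=k^{-22}$. In that norm, $K_C$ has a $\zeta/(4G)$-net of size $(12G/\zeta)^{\Lambda^{O(1)}}$. Apply Hoeffding's inequality on this net. For some
$$\nu=(\Lambda G/\zeta)^{O(1)}=\exp(O(\varepsilon^{-1}k\log k)),$$
the expected supremum over $K_C$ of the sampling error is at most $\zeta$, conditionally on the past. Now average over cells with weights $w(C)$. In expectation, each step comes within $3\zeta$ of exact minimization over its level.

*Inner loop.* We have $\Phi_t(0)\le2|P_{t-1}|$ and $\min_K\Phi_t\ge-Bk-|P_{t-1}|$. Let $\zeta_t=\Phi_t(u^t)-\min_K\Phi_t$. Choose $I=O(k\log k)$ with $(1-\theta/k)^I\le k^{-22}$. Lemma 2 gives
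$$\mathbb E\zeta_t\le k^{-22}\big(Bk+3\,\mathbb E|P_{t-1}|\big)+3k\zeta/\theta\le k^{-20}\big(1+\mathbb E|P_{t-1}|\big).$$

Take $u^\star$ from Lemma 1, and apply (7) at $u^t$ to the increment $k^{-10}(u^\star-u^t)$. Here $|x|=O(k^{-19/2})$, so the right side of (7) is $O(k^{-19})|P_t|$. The value of $\Phi_t$ can decrease by at most $\zeta_t$. The hypothesis of Lemma 3 therefore holds with the nonnegative errors
$$\xi_t=k^{10}\zeta_t+O(k^{-9})|P_t|.$$

*Outer loop.* Let $Y=\max_{t\le T}\mathbb E|P_t|$, which is finite. Since $T\le k$,
$$\mathbb E\sum_t\xi_t=O(k^{-8})(1+Y).$$
We also have $|b|\le Bk$ and $|P_0|\le k^{-5}$. Taking expectations in Lemma 3 gives $Y/2\le k^2+O(k^{-8})(1+Y)$, so $Y\le3k^2$. By Markov's inequality, $\sum_t\xi_t\le k^{-5}$ with probability $1-O(1/k)$. On this event, Lemma 3 at time $T$ gives
$$b(\bar u)\ge b(u^\star)-2k^{-5},\qquad |P_T|\le3k^2.$$

A test $(y,z)$ with $g(\bar u)(y,z)>1+\varepsilon$ has
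$$P_T(y,z)\ge \frac{w(y)\,e^{\lambda\varepsilon-2\gamma}}{k^5Z}.$$
The points with such a test therefore have total $w$-mass $O(Zk^{7-C_0})$. This is at most $k^{-5}$ when $C_0$ is large enough. Lemma 1 now gives
$$(1-3\varepsilon)\omega\le b(\bar u)\le(1+3\varepsilon)\omega.$$
Finally, $|\beta|\le Bk$. By Chebyshev's inequality, the returned average is within $k^{-5}\le\varepsilon\omega$ of $b(\bar u)$ with probability $1-O(1/k)$. ∎

### Proof of Lemma 6

Regard each arc as a cell of level $k+1$, whose parent is the level-$k$ cell of its starting point. Every cell then has $\Lambda^{O(1)}$ children. Let $A(C)$ be the sum of $|a_e|$ over the arcs below $C$. A sample from a cell is obtained by descending to an arc, choosing each child with probability proportional to $A$.

Expand each request into these single descents. A request of level $j$ branches off at level $j$ of its parent's descent. This gives a fixed tree with at most $R'=(k+1)R$ non-root nodes and depth $k+1$. Each node must select a child of the cell selected by its parent.

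*Exponential scores.* For every node $v$ of depth $j$ and every cell $C$ of level $j$, draw an independent standard exponential variable $E_{v,C}$. Define
$$\operatorname{score}_v(C)=A(C)\prod_{i=1}^jE_{v_i,C_i}^{-1},$$
where $v_i$ and $C_i$ are the ancestors of $v$ and $C$ at depth $i$. Let $v$ select the cell of highest score among the children of its parent's selection. This cell minimizes $E_{v,C}/A(C)$ among those children, so the selections have exactly the prescribed joint law.

With probability $1-O(1/k)$, the following three bounds hold at all nodes.

1. **The total score is at most $Rk^{O(k)}\|a\|_1$.** There are $e^{O(k^3)}$ exponential variables, so with probability $1-O(1/k)$ all exceed $e^{-k^4}$. Moreover, $\mathbb E[E^{-1}\mathbf 1_{\{E\ge e^{-k^4}\}}]=O(k^4)$. Use independence along a path, Markov's inequality, and a union bound over nodes.

2. **The selected score is at least $k^{-4(k+1)}\|a\|_1$.** It equals the parent's selected score divided by a standard exponential variable. With probability $1-O(1/k)$, all these variables are at most $k^4$.

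3. **The selected score exceeds every competing score by a factor of at least $1+1/(kR')$.** Normalize the competing masses $A(C)$ to sum to one. Condition on the winner and on the minimum $t$ of $E_{v,C}/A(C)$. By memorylessness, another value lies below $(1+\alpha)t$ with probability at most $\alpha t$. Since $\mathbb Et=1$, a union bound applies with $\alpha=1/(kR')$.

All selections are thus determined by estimates of the scores with additive error $2\sigma$ times the total score, for a suitable $\sigma$ with $1/\sigma=R^2k^{O(k)}$.

*Estimating scores.* Fix a node $v$ of depth $j$, and multiply each coordinate of $a$ by the product of inverse exponentials attached to its level-$j$ cell. This is a linear map, and the scores are the $\ell_1$ norms of disjoint groups of its coordinates.

Hash these groups independently into $\lceil20/\sigma\rceil$ buckets, keeping their coordinates distinct. For each bucket, store $O(\sigma^{-2})$ independent Cauchy projections. The median of their absolute values estimates the bucket's $\ell_1$ norm within $1\pm\sigma$ with probability $0.95$ (Indyk, 2006). For a given group, the other groups in its bucket contribute at most $\sigma$ times the total score, also with probability $0.95$. The median of $O(k^4)$ independent repetitions therefore has the required accuracy for all groups and all nodes simultaneously, with probability $1-O(1/k)$.

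At depth $k+1$, also store the ordinary sum of each bucket. The same argument estimates each scaled coordinate with its sign. The selected coordinate is larger than the error, so its sign is recovered.

The sketch has $R^{O(1)}k^{O(k)}$ rows. At each node, the decoder examines only the $\Lambda^{O(1)}$ children of one known cell, which gives the time bound. ∎
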